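\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Proj}{\operatorname{Proj}}

\begin{document}
\title{Saddle Points and Sharp Horizons for Robust Portfolio Selection under State-dependent Confidence Sets}
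\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a maxmin investor with CARA or CRRA utility who learns the drifts of several risky assets from an arbitrary prior. Her confidence sets are compact and convex, contain the posterior mean, and satisfy H\"older and growth conditions. Their radius is assumed bounded when relative risk aversion is at most one. Whenever the value is finite, we prove that the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation has a classical solution at positive times, and that the resulting feedback controls form the unique saddle point. For CARA utility, and for relative risk aversion above one, this covers every horizon and every prior. In particular, the verification theorem of Guan, Jia and Liang holds without its short-horizon assumption. For relative risk aversion at most one, we give a necessary and sufficient integral test for a finite value, provided that the confidence sets have deterministic shape and the posterior covariance is $O(1/t)$. For a Gaussian prior, posterior ellipsoids and relative risk aversion below one, the test yields an explicit critical horizon. At that horizon the Bayesian value is infinite, while the robust value is finite exactly when the confidence level exceeds an explicit threshold.

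\vskip 10pt\noindent
\textbf{Keywords:} Robust portfolio selection; Bayesian learning; Confidence set; Saddle point; Critical horizon.
\end{abstract}

\section{Introduction}

The portfolio theory of \citet{merton71} takes expected returns as given, although they are hard to measure even from long samples \citep{merton80}. Two responses to this difficulty have been studied extensively. A Bayesian investor puts a prior on the drift and revises it as prices are observed; see \citet{kz} and \citet{bgp}. An ambiguity-averse investor in the sense of \citet{gs} guards against the worst drift in a given set; see \citet{ce} and \citet{bp}.

The two responses can be combined by letting the set follow the posterior distribution. This leads to the criterion
\begin{equation}\label{criterion}
\sup_{\pi}\ \inf_{\theta:\ \theta_t\in\Theta(t,W_t)}\E^{\theta}\big[U(X^\pi_T)\big],
\end{equation}
where $W$ is the observed return process, $\theta$ is a candidate market price of risk, and $\Theta(t,W_t)$ is a confidence set around the current estimate. \citet{gjl} solve \eqref{criterion} for one risky asset with volatility $\sigma$, a Gaussian prior with variance $\sigma_0^2$, and CARA utility. The hypotheses of their verification theorem (Theorem 4.7) force $T\sigma_0^2/\sigma^2<1/(2+\sqrt2)$. Over such a horizon, learning reduces the posterior variance by less than a quarter. \citet{llm} treat several assets, a sub-Gaussian prior and CARA utility, with sets defined by a discrepancy from the posterior mean and a deterministic tolerance. They leave CRRA utility aside, expecting in general only viscosity solutions (their Remark 2.3). Our assumptions include their sample-path sets, although our admissible strategies are defined differently and we do not consider their distributional sets. Confidence sets built from a filter also appear in \citet{sw}.

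Two further lines of work are relevant. Convex duality reduces robust utility maximization to finding the model of least divergence from the pricing measure; see \citet{gundel}, \citet{schied} and \citet{schiedwu}. \citet{hs} study the dual problem in a factor model by PDE methods. We use the same reduction. The second line concerns infinite expected utility, which \citet{ko} found for power utility with a Gaussian drift. \citet{bgp} exhibit this blow-up for a Bayesian investor, and \citet{gkw} give sufficient conditions that exclude it under partial information. These three papers have no ambiguity.

This paper makes three contributions. First, under Assumption \ref{ass}, we construct a classical solution of the HJBI equation for CARA and all CRRA utilities, any number of assets and any prior, provided only that the value is finite (Theorem \ref{pde}). Second, under the same conditions we prove that the feedback controls form the unique saddle point (Theorem \ref{main}). Finiteness is automatic for CARA utility and for relative risk aversion above one. As a special case, the theorem of \citet{gjl} holds for every horizon with their own admissible class (Corollary \ref{gjlcor}). Instead of estimating exponential moments, we obtain the martingale property of the optimal wealth from the minimality of the PDE solution. Third, for relative risk aversion at most one, we decide when the value is finite. If the sets have deterministic shape and the posterior covariance is $O(1/t)$, as it is for log-concave or compactly supported priors, the answer is an exact integral test (Theorem \ref{test}).

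Two phenomena appear that have no counterpart in the CARA case. Both concern a Gaussian prior and posterior ellipsoids of positive radius. For a CRRA investor, the worst-case drift is no longer the one with the smallest Sharpe ratio (Proposition \ref{notproj}). Moreover, for relative risk aversion $R<1$, ambiguity leaves the critical horizon unchanged but can remove the blow-up at that horizon (Theorem \ref{gauss}). With one asset, prior mean $y_0$, interest rate $r$ and an interval of $a$ posterior standard deviations on each side, this happens if and only if
\[
|y_0-r|<\frac{2a\sigma_0}{1+\sqrt{1-R}}.
\]
A saddle point then exists although one of the investor's models offers infinite utility. This case lies outside the existence theorem of \citet{schiedwu}, which assumes a finite dual value for every equivalent model.

Section \ref{s2} formulates the problem. Section \ref{s3} solves the HJBI equation, and Section \ref{s4} proves the verification theorem. Section \ref{s5} determines when the value is finite and gives a numerical example. Section \ref{s6} concludes.

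\section{Problem formulation}\label{s2}

In this section we describe the market, the confidence sets and the robust problem, and we introduce the dual cost. The operators $\nabla$ and $\Delta$ act on the variable $w\in\R^d$, $\cE$ denotes the stochastic exponential, and $\Proj_K$ is the Euclidean projection on $K$. Controls that agree almost everywhere are identified.

\subsection{Financial market}

Fix $T>0$. Under a probability $\PP$, let $B$ be a $d$-dimensional Brownian motion and let $\mu$ be an independent random vector. The interest rate is a constant $r$, and the risky prices satisfy
\[
\dd S_t=\operatorname{diag}(S_t)(\mu\dd t+\sigma\dd B_t),
\]
where $\sigma$ is a constant invertible matrix. The market price of risk $\lambda=\sigma^{-1}(\mu-r\mathbf 1)$ has an arbitrary law $\nu$, called the prior. Observing $S$ amounts to observing $W_t=B_t+\lambda t$. Let $(\cF_t)$ be the augmented filtration of $W$. From now on all measures are restricted to $\cF_T$. For $t>0$ put
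\[
F(t,w)=\int e^{z\cdot w-t|z|^2/2}\,\nu(\mathrm dz),\qquad m=\nabla\log F,\qquad \Sigma=\nabla m .
\]
These functions are smooth. By Bayes' rule, $m_t=m(t,W_t)$ and $\Sigma(t,W_t)$ are the posterior mean and covariance of $\lambda$.

By the Cameron--Martin formula, $W$ is a Brownian motion under the measure $\PP^0$ defined by $\mathrm d\PP/\mathrm d\PP^0=F(T,W_T)$. \emph{The symbol $\E$, and the word martingale, refer to $\PP^0$ unless another measure is named.} The positive martingale $F(t,W_t)$ starts from $1$. Martingale representation and It\^o's formula show that $\int_0^T|m_t|^2\dd t<\infty$ and $F(t,W_t)=\cE(\int m\cdot\mathrm dW)_t$.

Choose $c$ with $\nu_c=\nu(|z|\le c)>0$. The posterior mean of $e^{t|\lambda-w/t|^2/2}$ equals $1/\int e^{-t|z-w/t|^2/2}\nu(\mathrm dz)$. By Jensen's inequality, the posterior mean of $|\lambda-w/t|^2$ is therefore at most $(c+|w|/t)^2-(2/t)\log\nu_c$. Hence, for every $\varepsilon>0$,
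\begin{equation}\label{growth}
|m(t,w)|+\|\Sigma(t,w)\|^{1/2}\le C_\varepsilon(1+|w|)\qquad\text{on }[\varepsilon,T]\times\R^d.
\end{equation}

If $\pi_t$ is the vector of amounts invested, put $p_t=e^{r(T-t)}\sigma^\top\pi_t$. Wealth compounded to time $T$ is then
\[
X^p_t=x+\int_0^tp_s\cdot\mathrm dW_s,
\]
where $x$ is $e^{rT}$ times the initial capital. We index the utility by $q\ge0$:
\[
U(x)=-\tfrac1k e^{-kx}\quad(q=0),\qquad U(x)=\log x\quad(q=1),\qquad U(x)=\frac{x^{1-1/q}}{1-1/q}\quad(q\ne0,1).
\]
Here $k>0$. If $q>0$, then $x>0$, $U(0)=U(0+)$, and relative risk aversion is $R=1/q$. The risk tolerance $\cT=-U'/U''$ equals $1/k$ if $q=0$ and $qx$ otherwise.

\subsection{State-dependent confidence sets}

Let $\Theta(t,w)$ be the confidence set for $\lambda$, with radius $\rho(t,w)=\max\{|\theta-m(t,w)|:\theta\in\Theta(t,w)\}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
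The set $\Theta(t,w)$ is compact and convex and contains $m(t,w)$. It is locally H\"older continuous on $(0,T]\times\R^d$ in the Hausdorff distance. Moreover:
\begin{enumerate}
\item[(a)] $\rho(t,w)\le C_\varepsilon(1+|w|)$ on $[\varepsilon,T]\times\R^d$ for each $\varepsilon>0$, and $\int_0^T\rho(t,W_t)^2\dd t<\infty$ a.s.;
\item[(b)] if $q\ge1$, then $\rho$ is bounded by a constant $\kappa$.
\end{enumerate}
\end{assumption}

A ball of any norm, centered at $m$ and with a H\"older continuous deterministic radius on $[0,T]$, satisfies the assumption for every prior. A second example is the posterior ellipsoid
\begin{equation}\label{ellipsoid}
\Theta(t,w)=\{m(t,w)+a\Sigma(t,w)^{1/2}e:\ |e|\le1\},\qquad a\ge0.
\end{equation}
It is locally H\"older continuous because the matrix square root is. It satisfies (a) whenever $\nu$ has a finite second moment, by \eqref{growth} and $\E^{\PP}\operatorname{tr}\Sigma(t,W_t)\le\E^\PP|\lambda|^2$. It satisfies (b) for Gaussian and for compactly supported priors. The interval of \citet{gjl} is \eqref{ellipsoid} with $d=1$ and a Gaussian prior.

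Let $\cM$ be the set of progressively measurable $\theta$ with $\theta_t\in\Theta(t,W_t)$ almost everywhere, and put $Z^\theta=\cE(\int\theta\cdot\mathrm dW)$.

\begin{lemma}\label{mart}
For every $\theta\in\cM$, the process $Z^\theta$ is a martingale.
\end{lemma}
\begin{proof}
The time $\tau=\inf\{t:\int_0^t|\theta_s|^2\dd s\ge1\}\wedge T$ is positive, and $\E Z^\theta_\tau=1$ by Novikov's criterion. The process $\theta_t\mathbf 1_{\{t>\tau\ge\varepsilon\}}$ is bounded by $C(1+|W_t|)$. Its stochastic exponential is thus a martingale by Bene\v s' criterion \citep[Corollary 3.5.16]{ks}. Hence $\E[Z^\theta_T\mathbf 1_{\{\tau\ge\varepsilon\}}]=\E[Z^\theta_\tau\mathbf 1_{\{\tau\ge\varepsilon\}}]$. Let $\varepsilon\downarrow0$.
\end{proof}

We write $\E^\theta$ for expectation under $\QQ^\theta=Z^\theta_T\cdot\PP^0$. Under $\QQ^\theta$ the assets have drift $r\mathbf 1+\sigma\theta$, and $\QQ^m=\PP$.

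\subsection{Robust portfolio selection}

\begin{definition}
A progressively measurable $p$ with $\int_0^T|p_t|^2\dd t<\infty$ is \emph{admissible}, written $p\in\Pi$, if $X^p$ is a supermartingale and, when $q>0$, is nonnegative.
\end{definition}

For $q>0$ this is just nonnegativity of wealth. For $q=0$ the class contains every strategy whose wealth is bounded below. An expected utility is $-\infty$ if its negative part is not integrable. The problem is
\begin{equation}\label{problem}
V=\sup_{p\in\Pi}\inf_{\theta\in\cM}\E^\theta U(X^p_T).
\end{equation}
A pair $(p,\theta)\in\Pi\times\cM$ is a \emph{saddle point} if
\[
\E^\theta U(X^{p'}_T)\le\E^\theta U(X^p_T)\le\E^{\theta'}U(X^p_T)\qquad\text{for all }p'\in\Pi,\ \theta'\in\cM .
\]

\subsection{The dual cost}

Define
\[
\mathcal C(\theta)=\frac12\,\E\int_0^T(Z^\theta_t)^q|\theta_t|^2\dd t,\qquad D=\inf_{\theta\in\cM}\mathcal C(\theta)\in[0,\infty].
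\]

\begin{lemma}\label{cost}
Let $\theta\in\cM$ and $Z=Z^\theta$. Then $\mathcal C(\theta)$ equals $\E[-\log Z_T]$ if $q=0$, $\E[Z_T\log Z_T]$ if $q=1$, and $(\E Z_T^q-1)/(q(q-1))$ otherwise. We have $D<\infty$ if $q<1$, and also if $q=1$ and $\nu$ has a finite second moment.
\end{lemma}
\begin{proof}
Let $\psi\ge0$ satisfy $\psi''(z)=z^{q-2}$ and $\psi(1)=\psi'(1)=0$. Since $\E Z_T=1$, each of the three expressions equals $\E\psi(Z_T)$. Along a localizing sequence, It\^o's formula gives $\E\psi(Z_{\tau_n})=\frac12\E\int_0^{\tau_n}Z_t^q|\theta_t|^2\dd t$. The left side is at most $\E\psi(Z_T)$ by Jensen's inequality, and its limit is at least $\E\psi(Z_T)$ by Fatou's lemma. This proves the formulas.

If $0<q<1$, they give $\mathcal C\le1/(q(1-q))$. If $q=0$, then $\mathcal C(m)<\infty$ because $\log F(T,w)\ge\log\nu_c-c|w|-Tc^2/2$. If $q=1$, then $\mathcal C(m)=\frac12\E^\PP\int_0^T|m_t|^2\dd t\le\frac T2\E^\PP|\lambda|^2$.
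\end{proof}

\section{HJBI equation and its solution}\label{s3}

In this section we reduce the HJBI equation to one semilinear equation and solve it whenever $D<\infty$. For a function $\varphi(t,x,w)$ put
\[
\cL^{p,\theta}\varphi=\varphi_t+\tfrac12\Delta\varphi+p\cdot\nabla\varphi_x+\tfrac12|p|^2\varphi_{xx}+\theta\cdot(\nabla\varphi+p\varphi_x).
\]
The HJBI equation of \eqref{problem} is
\begin{equation}\label{hjbi}
\sup_{p\in\R^d}\inf_{\theta\in\Theta(t,w)}\cL^{p,\theta}\varphi=0,\qquad\varphi(T,x,w)=U(x).
\end{equation}
We look for a solution $\varphi(t,x,w)=\Psi(x,u(t,w))$, where
\[
\Psi(x,s)=\begin{cases}U(x)e^{-s},&q=0,\\ \log x+s,&q=1,\\ U(x)\big(1+q(q-1)s\big)^{1/q},&q\ne0,1.\end{cases}
\]
Let $H(t,w,s,y)=\min_{\theta\in\Theta(t,w)}\{q\,\theta\cdot y+\frac12(1+q(q-1)s)|\theta|^2\}$, and consider the Cauchy problem
\begin{equation}\label{reduced}
u_t+\tfrac12\Delta u+H(t,w,u,\nabla u)=0\quad\text{on }(0,T)\times\R^d,\qquad u(T,\cdot)=0.
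\end{equation}
A \emph{solution} means a function in $C^{1,2}((0,T)\times\R^d)\cap C((0,T]\times\R^d)$. Put $J=1+q(q-1)u$. When $J>0$, define
\begin{equation}\label{feedback}
\zeta=\frac{\nabla u}{J},\qquad\hat\theta=\Proj_{\Theta(t,w)}(-q\zeta),\qquad\hat\eta=\hat\theta+(q-1)\zeta .
\end{equation}
Then $\hat\theta$ is the minimizer in $H(t,w,u,\nabla u)$, and
\begin{equation}\label{proj}
(\theta-\hat\theta)\cdot(\hat\theta+q\zeta)\ge0\qquad\text{for all }\theta\in\Theta(t,w).
\end{equation}

\begin{proposition}\label{reduction}
If $u$ solves \eqref{reduced} and $J>0$, then $\varphi$ solves \eqref{hjbi}. With $\hat p=\cT(x)\hat\eta$, we have $\cL^{p,\hat\theta}\varphi\le0\le\cL^{\hat p,\theta}\varphi$ for all $p\in\R^d$ and $\theta\in\Theta(t,w)$.
\end{proposition}
\begin{proof}
For every $q$ we have $\varphi_x>0$, $\varphi_{xx}=-\varphi_x/\cT$, $\nabla\varphi_x=(q-1)\varphi_x\zeta$, and
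\[
\varphi_t=\cT\varphi_x\frac{u_t}J,\qquad\nabla\varphi=\cT\varphi_x\zeta,\qquad\Delta\varphi=\cT\varphi_x\Big(\frac{\Delta u}J-(q-1)^2|\zeta|^2\Big).
\]
Writing $p=\cT\eta$, we obtain
\[
\frac{\cL^{p,\theta}\varphi}{\cT\varphi_x}=\frac{u_t+\frac12\Delta u}{J}+q\,\theta\cdot\zeta+\frac12|\theta|^2-\frac12|\eta-\theta-(q-1)\zeta|^2 .
\]
For $\theta=\hat\theta$ the right side is $-\frac12|\eta-\hat\eta|^2$. For $\eta=\hat\eta$ it is the left side of \eqref{proj}.
\end{proof}

We solve \eqref{reduced} by exhaustion with bounded cylinders, as is customary for control problems with nonnegative cost. We use standard linear parabolic theory, in particular the Harnack inequality of \citet{krs} in the following form \citep[see][Chapter VII]{lieberman}. Let $v\ge0$ be a strong solution of
\[
v_t+\tfrac12\Delta v+b\cdot\nabla v+cv+g=0\quad\text{on }(t_0,t_4)\times\{|w|<\ell+1\},
\]
with bounded measurable $b,c,g$. If $\ell\ge1$ and $t_0<t_1<t_2<t_3<t_4$, then
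\begin{equation}\label{harnack}
\sup_{[t_2,t_3]\times\{|w|\le\ell\}}v\le C\Big(\min_{|w|\le1}v(t_1,w)+\|g\|_\infty\Big),
\end{equation}
where $C$ depends only on the geometry and on the bounds for $b$ and $c$.

\begin{theorem}\label{pde}
Suppose that $D<\infty$. Then \eqref{reduced} has a smallest nonnegative solution $u$. Its gradient is continuous on $(0,T]\times\R^d$, and $J>0$. For $\theta\in\cM$ and $0<t\le T$,
\begin{equation}\label{upper}
(Z^\theta_t)^qu(t,W_t)\le\frac12\,\E\Big[\int_t^T(Z^\theta_s)^q|\theta_s|^2\dd s\,\Big|\,\cF_t\Big].
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: bounded cylinders.} Let $O_n=(1/n,T)\times\{|w|<n\}$, for $n>1/T$. On $\overline O_n$ the sets $\Theta$ are uniformly bounded. So $H$ is globally Lipschitz in $(s,y)$, and H\"older in $(t,w)$ for bounded $(s,y)$. The Dirichlet heat semigroup of a ball maps $L^\infty$ to $C^1$ with norm $O(t^{-1/2})$. Duhamel's formula is therefore a contraction for an exponentially weighted supremum norm of $(u,\nabla u)$. Its fixed point $u_n$ solves the equation in $O_n$ and vanishes for $t=T$ and for $|w|=n$. Both $u_n$ and $\nabla u_n$ are continuous on $\overline O_n$. By the $L^p$ and Schauder estimates, $u_n$ is a strong solution on $O_n$ and is $C^{1,2}$ inside.

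For any two functions $v$ and $\tilde v$, the Lipschitz property gives
\begin{equation}\label{linear}
H(\cdot,v,\nabla v)-H(\cdot,\tilde v,\nabla\tilde v)=b\cdot\nabla(v-\tilde v)+c(v-\tilde v).
\end{equation}
Here $b$ and $c$ are measurable, and they are bounded on compact subsets of $(0,T]\times\R^d$ independently of $v$ and $\tilde v$. Thus the comparison principle holds on $O_n$. Since
\[
g:=H(\cdot,0,0)=\tfrac12\operatorname{dist}(0,\Theta)^2\ge0,
\]
we get $0\le u_n\le u_{n+1}$ on $O_n$. Also, $u_n$ lies below every nonnegative solution of \eqref{reduced}. Extend $u_n$ by zero to $|w|>n$ and to $t>T$.

\emph{Step 2: a probabilistic bound.} For $v\in C^{1,2}$, $\theta\in\cM$ and $Z=Z^\theta$, It\^o's formula gives
\begin{equation}\label{ito}
\begin{split}
\mathrm d\big(Z^qv(t,W_t)\big)+\tfrac12Z^q|\theta|^2\dd t
={}&Z^q\Big[v_t+\tfrac12\Delta v+q\,\theta\cdot\nabla v+\tfrac12\big(1+q(q-1)v\big)|\theta|^2\Big]\dd t\\
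&+Z^q(\nabla v+qv\theta)\cdot\mathrm dW .
\end{split}
\end{equation}
For $v=u_n$ the bracket is nonnegative in $O_n$. Integrate from $t>1/n$ to the exit time from $O_n$, where $u_n$ vanishes. Up to that time $\theta$, $u_n$ and $\nabla u_n$ are bounded, so the stochastic integral has zero conditional mean. This proves \eqref{upper} with $u_n$ in place of $u$.

\emph{Step 3: passage to the limit.} Choose $\theta$ with $\mathcal C(\theta)<\infty$, and let $0<\varepsilon<T/2$. By Step 2, for large $n$,
\[
\min_{|w|\le1}u_n(\varepsilon,w)\cdot\E\big[(Z^\theta_\varepsilon)^q\mathbf 1_{\{|W_\varepsilon|\le1\}}\big]\le\mathcal C(\theta).
\]
So these minima are bounded in $n$. By \eqref{linear} with $\tilde v=0$, the function $u_n$ solves a linear equation with source $g$, whose coefficients are locally bounded uniformly in $n$. It remains a strong solution across $t=T$ if we set $b,c,g$ equal to zero for $t>T$. Now \eqref{harnack} bounds $u_n$ on $[2\varepsilon,T]\times\{|w|\le\ell\}$, uniformly in large $n$, for each $\ell$.

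By interior $L^p$ estimates, $u_n$ and $\nabla u_n$ converge locally uniformly on $(0,T]\times\R^d$. The limit $u$ is a strong solution, and it is classical for $t<T$ by Schauder theory. Minimality follows from Step 1, and \eqref{upper} follows from Step 2.

\emph{Step 4: positivity of $J$.} Only $0<q<1$ needs an argument. In that case the constant $1/(q(1-q))$ satisfies the differential equation, so it dominates $u$, and $J\ge0$. By \eqref{linear}, $J$ solves a homogeneous linear equation. If $J(t_0,w_0)=0$, the strong maximum principle gives $J=0$ on $[t_0,T)\times\R^d$. This contradicts $J(T,\cdot)=1$.
\end{proof}

For $q=0$ the equation is linear. The Feynman--Kac formula for $u_n$ and monotone convergence give
\begin{equation}\label{fk}
u(t,w)=\frac12\,\E\int_t^T\operatorname{dist}\big(0,\Theta(s,w+W_{s-t})\big)^2\dd s .
\end{equation}

\section{Optimal solution}\label{s4}

In this section we identify the worst-case drift, show that the candidate strategy is admissible, and prove the verification theorem. When $D<\infty$, we take $u$ from Theorem \ref{pde}. We write $J_t,\zeta_t,\theta^*_t,\eta_t$ for $J,\zeta,\hat\theta,\hat\eta$ evaluated at $(t,W_t)$. Then $\theta^*\in\cM$, and we put $Z^*=Z^{\theta^*}$.

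\subsection{The worst-case drift}

The coefficients may be singular at $t=0$, so the initial value has to be defined as a limit along paths.

\begin{proposition}\label{worst}
Suppose that $D<\infty$. Then $u(t,W_t)\to D$ a.s.\ as $t\downarrow0$, and $\mathcal C(\theta^*)=D$. For every $\theta\in\cM$,
\begin{equation}\label{gap}
\mathcal C(\theta)\ge D+\frac12\,\E\int_0^T(Z^\theta_t)^qJ_t|\theta_t-\theta^*_t|^2\dd t .
\end{equation}
Moreover, $N^*_t=(Z^*_t)^qu(t,W_t)+\frac12\int_0^t(Z^*_s)^q|\theta^*_s|^2\dd s$, with $N^*_0=D$, is a continuous martingale on $[0,T]$.
\end{proposition}
\begin{proof}
For $\theta\in\cM$ and $t>0$, define $N^\theta$ in the same way as $N^*$. By \eqref{ito} and \eqref{proj}, its drift is $(Z^\theta)^qA^\theta$, where
\[
A^\theta=J\Big[(\theta-\theta^*)\cdot(\theta^*+q\zeta)+\tfrac12|\theta-\theta^*|^2\Big]\ge\tfrac12J|\theta-\theta^*|^2 .
\]
Suppose that $\mathcal C(\theta)<\infty$. Then $\E N^\theta_T=\mathcal C(\theta)$, and \eqref{upper} gives $0\le N^\theta_t\le\E[N^\theta_T\mid\cF_t]$. So $N^\theta$ is a submartingale of class (D) on $(0,T]$. As $t\downarrow0$ it converges a.s.\ and in $L^1$. By Blumenthal's law the limit is a constant $u_0$. Since $Z^\theta_t\to1$, we have $u(t,W_t)\to u_0$ a.s., so $u_0$ does not depend on $\theta$. The Doob--Meyer decomposition on $[\varepsilon,T]$, with $\varepsilon\downarrow0$, gives
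\begin{equation}\label{gap2}
\mathcal C(\theta)=u_0+\E\int_0^T(Z^\theta_t)^qA^\theta_t\dd t .
\end{equation}
In particular $u_0\le D$.

The process $N^*$ now extends continuously to $[0,T]$ with initial value $u_0$, and it has no drift. If we stop it on reaching a level $n>u_0$, it is a bounded martingale on each $[\varepsilon,T]$, and hence on $[0,T]$. Thus $N^*$ is a nonnegative local martingale, and
\[
D\le\mathcal C(\theta^*)=\E N^*_T\le u_0\le D .
\]
Equality holds throughout, so $N^*$ is a martingale. Finally, \eqref{gap} follows from \eqref{gap2}, and it is trivial if $\mathcal C(\theta)=\infty$.
\end{proof}

\subsection{Admissibility of the optimal strategy}

By Lemma \ref{cost} and Proposition \ref{worst}, $J_t$ extends continuously to $t=0$ with
\[
J_0=1+q(q-1)D=\E(Z^*_T)^q>0 .
\]
Define
\begin{equation}\label{wealth}
M_t=\frac{(Z^*_t)^qJ_t}{J_0},\qquad
X^*_t=\begin{cases}xM_t,&q>0,\\ x+\frac1k\big(\log Z^*_t-u(t,W_t)+D\big),&q=0.\end{cases}
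\end{equation}

\begin{proposition}\label{admissible}
Suppose that $D<\infty$. Then $M=\cE(q\int\eta\cdot\mathrm dW)$ and $X^*$ are martingales. The strategy $p^*=\cT(X^*)\eta$ is admissible, and $X^{p^*}=X^*$.
\end{proposition}
\begin{proof}
We have $\mathrm dN^*=(Z^*)^q(\nabla u+qu\theta^*)\cdot\mathrm dW$, and $N^*$ has finite quadratic variation on $[0,T]$. The paths of $u(t,W_t)$, $1/J_t$ and $1/Z^*_t$ are bounded. Hence $\int_0^T|\eta_t|^2\dd t<\infty$.

It\^o's formula gives $\mathrm dM=qM\eta\cdot\mathrm dW$. Since $\E M_T=1=M_0$, this positive local martingale is a martingale. That settles the case $q>0$. If $q=0$, then
\[
k(X^*-x)=\int\theta^*\cdot\mathrm dW-(N^*-D)=\int\eta\cdot\mathrm dW .
\]
The integral of $\theta^*$ is a martingale because $\E\int_0^T|\theta^*_t|^2\dd t=2D<\infty$, and $N^*$ is a martingale by Proposition \ref{worst}.
\end{proof}

\subsection{Verification theorem}

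\begin{theorem}[Verification theorem]\label{main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $D<\infty$, then $(p^*,\theta^*)$ is the unique saddle point of \eqref{problem}, and $V=\Psi(x,D)$ is finite. The optimal amounts invested are
\[
\pi^*_t=e^{-r(T-t)}\,\cT(X^*_t)\,(\sigma^\top)^{-1}\big[\theta^*_t+(q-1)\zeta_t\big].
\]
\item[(ii)] If $D=\infty$, then $V=+\infty$.
\end{enumerate}
Case (i) applies to every horizon and every prior if $q<1$. If $q=1$, it applies to every horizon and every prior with a finite second moment.
\end{theorem}
\begin{proof}
The last two sentences follow from Lemma \ref{cost}. In Steps 1--3 we assume $D<\infty$ and put $V^*=\Psi(x,D)$. From \eqref{wealth}, $U'(X^*_T)=c/Z^*_T$ for a constant $c>0$, and
\begin{equation}\label{util}
U(X^*_T)=V^*\frac{M_T}{Z^*_T}\quad(q\ne1),\qquad U(X^*_T)=\log x+\log Z^*_T\quad(q=1).
\end{equation}
In both cases $\E^{\theta^*}U(X^*_T)=V^*$.

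\emph{Step 1: $p^*$ is the unique best reply to $\theta^*$.} For $p\in\Pi$, concavity gives
\[
U(X^p_T)\le U(X^*_T)+c\,(X^p_T-X^*_T)/Z^*_T .
\]
Hence $\E^{\theta^*}U(X^p_T)\le V^*+c(\E X^p_T-x)\le V^*$. By strict concavity, equality forces $X^p_T=X^*_T$. The supermartingale $X^p$ then has constant mean, so $X^p=X^*$ and $p=p^*$.

\emph{Step 2: $\theta^*$ is a best reply to $p^*$.} Fix $\theta\in\cM$, and put $Z=Z^\theta$ and $\delta=\theta-\theta^*$.

First let $q\ne1$. By Proposition \ref{admissible}, $\widehat\PP=M_T\cdot\PP^0$ is a probability, under which $\widehat W=W-q\int\eta\dd t$ is a Brownian motion. Since $q\eta-\theta^*=(q-1)(\theta^*+q\zeta)$,
\begin{equation}\label{ratio}
\frac{Z_t}{Z^*_t}=\cE\Big(\int\delta\cdot\mathrm d\widehat W\Big)_t\exp\Big\{(q-1)\int_0^t\delta_s\cdot(\theta^*_s+q\zeta_s)\dd s\Big\}.
\end{equation}
The last integrand is nonnegative by \eqref{proj}. By \eqref{util}, $\E^\theta U(X^*_T)=V^*\,\E^{\widehat\PP}[Z_T/Z^*_T]$.
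\begin{itemize}
\item If $q<1$, the ratio in \eqref{ratio} is dominated by a positive $\widehat\PP$-local martingale starting from $1$. Its mean is at most $1$, and $V^*<0$.
\item If $q>1$, then $|\delta|\le2\kappa$, so the ratio dominates a true $\widehat\PP$-martingale starting from $1$. Its mean is at least $1$, and $V^*>0$.
\end{itemize}
In either case $\E^\theta U(X^*_T)\ge V^*$.

Now let $q=1$. Then $\delta$ is bounded, and
\[
\log(Z_T/Z^*_T)=\int_0^T\delta_t\cdot(\mathrm dW_t-\theta_t\dd t)+\frac12\int_0^T|\delta_t|^2\dd t
\]
is $\QQ^\theta$-integrable. By Lemma \ref{cost} and \eqref{gap},
\[
\E^\theta\log Z^*_T=\mathcal C(\theta)-\frac12\,\E^\theta\int_0^T|\delta_t|^2\dd t\ge D ,
\]
which is the Pythagorean inequality of \citet{csiszar} in this setting. Thus $(p^*,\theta^*)$ is a saddle point for every $q$, and $V=V^*$.

\emph{Step 3: uniqueness.} If $(p,\theta)$ is a saddle point, then
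\[
V\ge\E^{\theta^*}U(X^p_T)\ge\E^\theta U(X^p_T)\ge\E^\theta U(X^*_T)\ge V .
\]
So $p=p^*$ by Step 1, and $p^*$ is optimal under $\QQ^\theta$ with finite value. Let $Y$ be bounded and $\cF_T$-measurable, with $\E Y=0$ and $Y=0$ outside $\Omega_n=\{1/n\le Z^*_T\le n\}$. For small $|\varepsilon|$, martingale representation shows that $X^*_T+\varepsilon Y$ is the terminal wealth of an admissible strategy. Differentiating at $\varepsilon=0$ gives $\E[YZ^\theta_T/Z^*_T]=0$. Hence $Z^\theta_T/Z^*_T$ is constant on each $\Omega_n$, and therefore equals $1$. It follows that $\theta=\theta^*$.

\emph{Step 4: the case $D=\infty$.} Here $q\ge1$, so $\rho\le\kappa$. With the $\PP$-Brownian motion $W^m=W-\int m\dd t$, the densities $\mathrm d\QQ^\theta/\mathrm d\PP$ are $L_T=\cE(\int\alpha\cdot\mathrm dW^m)_T$, where $\alpha=\theta-m$. They satisfy $\E^\PP L_T^2\le e^{\kappa^2T}$ and $\E^\PP L_T^{-1}\le e^{\kappa^2T}$.

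As in \citet{ce}, they form a convex and weakly compact subset of $L^2(\PP)$. Indeed, the integrand of a mixture is a pointwise convex combination of the two integrands, which gives convexity. If $L^n_T$ converges in $L^2(\PP)$, its limit is positive by Fatou's lemma. By the It\^o isometry, $L^n$ and $L^n\alpha^n$ converge almost everywhere along a subsequence. So $\alpha^n$ converges to a process with values in $\Theta-m$, which generates the limit. This gives closedness.

Let $\mathcal X$ be the set of $\cF_T$-measurable $Y$ with $\E Y=x$ that are positive, bounded and bounded away from zero. Each is an admissible terminal wealth. The map $(Y,L_T)\mapsto\E^\PP[L_TU(Y)]$ is concave and $L^\infty$-continuous in $Y$, and linear and weakly continuous in $L_T$. The minimax theorem of \citet{sion} gives
\[
V\ge\sup_{Y\in\mathcal X}\inf_{\theta\in\cM}\E^\theta U(Y)=\inf_{\theta\in\cM}\sup_{Y\in\mathcal X}\E^\theta U(Y).
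\]
Fix $\theta$, let $z_n=(Z^\theta_T\vee\frac1n)\wedge n$, and take $Y_n=xz_n^q/\E z_n^q$. If $q>1$, then $Z^\theta_Tz_n^{q-1}\ge z_n^q-1$, so
\[
\E^\theta U(Y_n)\ge U(x)\,\frac{\E z_n^q-1}{(\E z_n^q)^{1-1/q}} .
\]
If $q=1$, then $\E^\theta U(Y_n)\ge\log(x/2)+\E[Z^\theta_T\log z_n]$, and $Z^\theta_T\log z_n\ge-1/e$. Since $\mathcal C(\theta)=\infty$, both lower bounds tend to infinity by Lemma \ref{cost} and Fatou's lemma.
\end{proof}

\subsection{Case of a Gaussian prior}

\citet[Definition 4.1]{gjl} use a different admissible class. They require the local martingale part of $\varphi(t,X^p_t,W_t)$ under $\QQ^\theta$ to be a $\QQ^\theta$-supermartingale for every $\theta\in\cM$. We show that their theorem holds for all horizons with this definition too.

\begin{corollary}\label{gjlcor}
Let $d=1$ and $q=0$, let the prior be Gaussian, and let $\Theta$ be given by \eqref{ellipsoid}. For every $T>0$, the strategy $p^*$ is admissible in the sense of \citet{gjl} and optimal in their class, with value $\Psi(x,D)$. All conclusions of their Theorem 4.7 hold without the hypotheses of their Proposition 4.4.
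\end{corollary}
\begin{proof}
With $y=r+\sigma m(t,w)$, formula \eqref{fk} and their formula (3.6) show that their function $f(t,y)$ is $-u(t,w)$. So their value function and strategy coincide with ours.

By \eqref{wealth}, $\varphi(t,X^*_t,W_t)=V/Z^*_t$. For $\theta\in\cM$, the process $\delta=\theta-\theta^*$ is bounded, so $\Xi=\cE(\int\delta\dd W)$ is a martingale. By \eqref{ratio}, $0<1/Z^*\le\Xi/Z^\theta$, and the right side is a $\QQ^\theta$-martingale. Hence $\varphi(t,X^*_t,W_t)$ is of class (D) under $\QQ^\theta$. It is a local submartingale by Proposition \ref{reduction}. By the Doob--Meyer theorem, its local martingale part is a martingale. Thus $p^*$ belongs to their class.

For any $p$ in their class, $\cL^{p,\theta^*}\varphi\le0$ gives $\E^{\theta^*}U(X^p_T)\le V$. Theorem \ref{main} shows that $p^*$ guarantees $V$. Finally, their worst-case drift differs from $\theta^*$ only where $\theta^*=0$. For that drift, \eqref{ratio} reads $Z^\theta/Z^*=\Xi$, so it also yields the expected utility $V$.
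\end{proof}

\begin{remark}\label{short}
In the notation of \citet[Proposition 4.4]{gjl}, the first hypothesis implies $2(2\delta_7-1)\delta_8T^2\sigma_0^4/\sigma^4<1$ for some conjugate exponents $\delta_7,\delta_8$. The minimum of $(2\delta_7-1)\delta_8$ is $3+2\sqrt2$. This gives the bound $T\sigma_0^2/\sigma^2<1/(2+\sqrt2)$ quoted in the introduction.
\end{remark}

For $q=0$, the worst-case drift is $\Proj_\Theta(0)$. It vanishes whenever the confidence set contains $0$. The next result shows that this rule fails for CRRA investors.

\begin{proposition}\label{notproj}
Let the prior be a nondegenerate Gaussian, and let $\Theta$ be given by \eqref{ellipsoid} with $a>0$. If $q>0$ and $D<\infty$, then $\hat\theta\ne0$ on a nonempty open subset of
\[
O=\{(t,w)\in(0,T)\times\R^d:\ 0\in\operatorname{int}\Theta(t,w)\}.
\]
\end{proposition}
\begin{proof}
The set $O$ is a connected open tube of ellipsoids around a segment $(0,T)\times\{w_0\}$, on which $m=0$. Since $\hat\theta$ is continuous, it suffices to exclude $\hat\theta=0$ on all of $O$. In that case \eqref{feedback} gives $\nabla u=0$ on $O$, and \eqref{reduced} gives $u_t=0$ there. So $u=u(T,w_0)=0$ on $O$. By \eqref{linear} and the strong maximum principle, $u$ then vanishes on $(0,T)\times\R^d$, and so does $g$. This is impossible, because $0\notin\Theta(t,w)$ for large $|w|$.
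\end{proof}

\section{Finiteness of the value}\label{s5}

By Theorem \ref{main}, it remains to decide when $D<\infty$ for $q\ge1$. In this section we reduce that question to the convergence of an integral over $\R^d$, which we then evaluate for Gaussian priors.

\subsection{An integral test}

\begin{assumption}\label{ass2}
We have $q\ge1$ and $\Theta(t,w)=m(t,w)+K(t)$, where $K(t)$ does not depend on $w$. There is a constant $L$ such that $\|\Sigma(t,w)\|\le L/t$ on $(0,T]\times\R^d$.
\end{assumption}

The covariance bound holds for every compactly supported prior. It holds with $L=1$ for every log-concave prior, by the variance inequality of \citet{bl}. Let $h_t(y)=\max_{\alpha\in K(t)}\alpha\cdot y$, and define
\[
G(\xi)=F(T,T\xi)\exp\Big\{-\int_0^Th_t\big(m(t,t\xi)-\xi\big)\dd t\Big\},\qquad
\chi(z)=\begin{cases}z^q,&q>1,\\ z\log(1+z),&q=1.\end{cases}
\]
The time integral is finite, as the next proof shows.

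\begin{theorem}\label{test}
Under Assumptions \ref{ass} and \ref{ass2}, $V<\infty$ if and only if
\begin{equation}\label{integral}
\int_{\R^d}\chi\big(G(\xi)\big)\,e^{-T|\xi|^2/2}\dd\xi<\infty .
\end{equation}
\end{theorem}
\begin{proof}
The function $\chi$ is increasing and convex, and $\chi(cz)\le(1\vee c)^{q+1}\chi(z)$ for $c>0$. By Lemma \ref{cost}, $\mathcal C(\theta)<\infty$ if and only if $\E\chi(Z^\theta_T)<\infty$. Put $\xi=W_T/T$. Then \eqref{integral} says that $\E\chi(G(\xi))<\infty$. By Theorem \ref{main}, it suffices to show that $\inf_\theta\E\chi(Z^\theta_T)$ and $\E\chi(G(\xi))$ are comparable.

\emph{Step 1: conditioning on the endpoint.} The bridge $\beta_t=W_t-t\xi$ is independent of $\xi$. In the filtration enlarged by $\xi$,
\[
\mathrm dW_t=\mathrm d\widetilde W_t+\Big(\xi-\frac{\beta_t}{T-t}\Big)\dd t,
\]
where $\widetilde W$ is a Brownian motion. Integrals of bounded $(\cF_t)$-progressive processes against $W$ are the same in both filtrations \citep{jeulin}. Let
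\[
\Upsilon=\int_0^T|\beta_t|\Big(\frac1t+\frac1{T-t}\Big)\dd t .
\]
This is an integral of norms of standard Gaussian vectors against the weight $\sqrt{T/(t(T-t))}$, which has finite mass. By Jensen's inequality, $\Upsilon$ has all exponential moments.

Put $y_t=m(t,t\xi)-\xi$. Since $\nabla m=\Sigma$,
\begin{equation}\label{lip}
|m_t-m(t,t\xi)|\le L|\beta_t|/t .
\end{equation}
In particular $\int_0^T|y_t|\dd t<\infty$ for almost every value of $\xi$. The same holds for every value, because $m(t,t\xi)$ is $L$-Lipschitz in $\xi$.

For $\theta=m+\alpha\in\cM$ we have
\[
\log Z^\theta_T=\log F(T,T\xi)+\int_0^T\alpha_t\cdot(\mathrm dW_t-m_t\dd t)-\frac12\int_0^T|\alpha_t|^2\dd t .
\]
Substituting for $\mathrm dW$ and using \eqref{lip} and $|\alpha|\le\kappa$, we obtain
\begin{equation}\label{decomp}
\log\frac{Z^\theta_T}{G(\xi)}=\int_0^T\alpha_t\cdot\mathrm d\widetilde W_t+\int_0^T\big(h_t(y_t)-\alpha_t\cdot y_t\big)\dd t+e^\theta,
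\qquad|e^\theta|\le\kappa(1+L)\Upsilon+\frac{\kappa^2T}2 .
\end{equation}

\emph{Step 2: a lower bound for every $\theta$.} In \eqref{decomp}, the first integral has conditional mean zero given $\xi$, and the second is nonnegative. Let $c=\kappa(1+L)\E\Upsilon+\kappa^2T/2$. The map $s\mapsto\chi(G(\xi)e^s)$ is increasing and convex, so Jensen's inequality gives
\[
\E[\chi(Z^\theta_T)\mid\xi]\ge\chi\big(e^{-c}G(\xi)\big)\ge e^{-(q+1)c}\chi\big(G(\xi)\big).
\]

\emph{Step 3: an adapted control attaining this order.} The process $y$ is not adapted to $(\cF_t)$, but $\tilde y_t=m_t-W_t/t$ is. By \eqref{lip}, $|\tilde y_t-y_t|\le(1+L)|\beta_t|/t$. Take $\alpha_t=\Proj_{K(t)}(\tilde y_t)$, so that $\theta=m+\alpha\in\cM$. This choice maximizes $\alpha\cdot\tilde y_t-\frac12|\alpha|^2$ over $K(t)$, so $\alpha_t\cdot\tilde y_t\ge h_t(\tilde y_t)-\kappa^2/2$. Since $h_t$ is $\kappa$-Lipschitz,
\[
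h_t(y_t)-\alpha_t\cdot y_t\le2\kappa(1+L)|\beta_t|/t+\kappa^2/2 .
\]
Thus $Z^\theta_T\le G(\xi)e^{I}$, where $I=\int_0^T\alpha_t\cdot\mathrm d\widetilde W_t+3\kappa(1+L)\Upsilon+\kappa^2T$. For every $s$,
\[
\E\Big[\exp\Big\{s\int_0^T\alpha_t\cdot\mathrm d\widetilde W_t\Big\}\,\Big|\,\xi\Big]\le e^{s^2\kappa^2T/2},
\]
and $\Upsilon$ is independent of $\xi$. By the Cauchy--Schwarz inequality, $\E[e^{(q+1)I}\mid\xi]$ is bounded by a constant. Hence
\[
\E\chi(Z^\theta_T)\le\E\big[(1+e^{(q+1)I})\chi(G(\xi))\big]\le C\,\E\chi(G(\xi)).\qedhere
\]
\end{proof}

\subsection{The critical horizon}

Let $\nu=N(m_0,\Gamma)$ with $\Gamma$ positive definite. Let $\gamma$ be the largest eigenvalue of $\Gamma$, let $\mathcal N$ be its eigenspace, and let $\bar m$ be the orthogonal projection of $m_0$ on $\mathcal N$.

\begin{theorem}\label{gauss}
Let $\Theta$ be given by \eqref{ellipsoid}, and let the relative risk aversion be $R\in(0,1)$. Put
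\[
T^*=\frac{R}{(1-R)\gamma},\qquad a^*=\frac{2a\sqrt\gamma}{1+\sqrt{1-R}} .
\]
Then $V<\infty$ if and only if either $T<T^*$, or $T=T^*$ and $|\bar m|<a^*$. In these cases $(p^*,\theta^*)$ is the unique saddle point.
\end{theorem}
\begin{proof}
Here $\Sigma(t)=(\Gamma^{-1}+tI)^{-1}$, so Assumptions \ref{ass} and \ref{ass2} hold. With $b=\Gamma^{-1}m_0$,
\[
\log F(T,w)=\text{const}+\tfrac12(b+w)\cdot\Sigma(T)(b+w),\qquad m(t,t\xi)-\xi=\Sigma(t)\Gamma^{-1}(m_0-\xi).
\]
Also $h_t(y)=a|\Sigma(t)^{1/2}y|$. Up to a constant, the logarithm of the integrand in \eqref{integral} is therefore
\begin{equation}\label{exponent}
\frac T2\,\xi\cdot\big(qT\Sigma(T)-I\big)\xi+qT\,b\cdot\Sigma(T)\xi-qa\int_0^T\big|\Sigma(t)^{3/2}\Gamma^{-1}(\xi-m_0)\big|\dd t .
\end{equation}
The largest eigenvalue of $qT\Sigma(T)-I$ is $((q-1)T\gamma-1)/(1+T\gamma)$, which has the sign of $T-T^*$. The other two terms of \eqref{exponent} grow at most linearly. So \eqref{integral} holds for $T<T^*$ and fails for $T>T^*$.

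Let $T=T^*$, and write $\xi=\xi_1+\xi_2$ with $\xi_1\in\mathcal N$ and $\xi_2\perp\mathcal N$. On $\mathcal N$, the matrix $\Sigma(t)$ acts as $\gamma_t=\gamma/(1+t\gamma)$. We have $qT\gamma_T=1$ and $\gamma_T=(1-R)\gamma$. Since $\mathrm d\gamma_t/\mathrm dt=-\gamma_t^2$,
\[
qa\int_0^T\gamma_t^{3/2}\dd t=\frac{2a}R\big(\sqrt\gamma-\sqrt{(1-R)\gamma}\big)=a^* .
\]
Hence \eqref{exponent} equals
\[
\gamma^{-1}\big(\bar m\cdot\xi_1-a^*|\xi_1|\big)-Q(\xi_2)+O(1+|\xi_2|),
\]
uniformly in $\xi_1$, where $Q$ is a positive definite quadratic form on $\mathcal N^\perp$. If $|\bar m|<a^*$, its exponential is integrable. If $|\bar m|\ge a^*$, it is bounded below on the unit neighborhood of a half-line in $\mathcal N$, so the integral diverges. Theorems \ref{test} and \ref{main} complete the proof.
\end{proof}

Taking $a=0$ shows that the Bayesian value is infinite at $T^*$ for every prior mean. If $|\bar m|<a^*$, the robust value is finite at $T^*$ and infinite at every longer horizon. Since $a^*>a\sqrt\gamma$ for $a>0$, this happens in particular whenever $a>0$ and the initial confidence ellipsoid contains $0$.

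\subsection{Numerical example}

For one asset with $\mu\sim N(y_0,\sigma_0^2)$, we have $\gamma=\sigma_0^2/\sigma^2$ and $\bar m=(y_0-r)/\sigma$. Take the calibration of \citet{gjl}: $\sigma=0.213$, $\sigma_0^2=0.00908$, $y_0=0.174$ and $r=0.018$. By Remark \ref{short}, their theorem requires a horizon below $1.47$ years, whereas Corollary \ref{gjlcor} covers all horizons.

For $R=1/2$, the critical horizon is $T^*\approx5.0$ years. The value at $T^*$ is finite exactly when $a$ exceeds a threshold of about $1.40$, which corresponds to a confidence level of about $84\%$. Thus an investor using a $95\%$ interval has a finite value and a unique optimal strategy at $T^*$, while an investor using an $80\%$ interval has infinite value.

\section{Conclusions}\label{s6}

For CARA and CRRA utility and confidence sets satisfying Assumption \ref{ass}, the robust problem with learning has a unique saddle point with finite value unless its value is infinite. The saddle point is given in feedback form by the smallest nonnegative solution of one semilinear equation. When relative risk aversion is at most one, finiteness is decided by an integral test under Assumption \ref{ass2}. For Gaussian priors and posterior ellipsoids, the test is explicit at every horizon, including the critical one. We have not treated unbounded confidence radii for relative risk aversion at most one, nor an integral test for sets whose shape depends on the state.

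\end{document}
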